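# Lower Bounds for Poisson-Preconditioned Optimal Transport of Driftless Control Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study how fast optimal transport costs of a driftless control system on the torus can be computed with the Euclidean Laplacian as preconditioner. We analyze the continuum iterations, in the worst case over smooth densities with values in $[1/2,3/2]$. If the system has step $r$, attained on an open set, the primal-dual algorithm of Elamvazhuthi, Liu, Li and Osher with fixed step sizes computes the regularized $W_1$ cost at the exact rate $N^{-1/(2r-1)}$. For the unicycle this is $N^{-1/3}$. We then consider all methods that alternate Poisson solves with uniformly Lipschitz pointwise maps and respect a translation symmetry of the system. For every $r$ we give systems on which the best $W_1$ rate in this class is exactly $N^{-1/r}$, over data with an optimal flux bounded in $L^2$. Retuning the step sizes attains it. We also prove lower bounds for $W_2$, and give a smooth controllable system on which the class admits no uniform rate at all.**

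## I. INTRODUCTION

Many solvers for optimal transport repeat two operations: a pointwise nonlinear update and the solution of a Poisson equation. Examples are the augmented Lagrangian methods of [2], [3] and the G-prox version [10] of the primal-dual hybrid gradient (PDHG) method [4]. The Poisson equation is cheap to solve, and it allows step sizes that do not shrink with the grid. For the Euclidean earth mover's distance with a square-integrable optimal flux, the analysis of [10] gives error $O(1/N)$ after $N$ iterations.

In [7], the authors carried this approach over to nonlinear control-affine systems. Appealing to [10], they assert a rate independent of the grid size, without giving an exponent. However, the preconditioner in [10] is built from the differential operator of the problem. For a control system this would be the sub-Laplacian, whereas [7] keeps the Euclidean Laplacian. We ask what rate survives this substitution, and how much a better use of the same solver could improve it.

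Rates slower than $1/N$ are known for other first-order methods in function spaces. In [10], [5], [6] they arise when minimizers have infinite norm, for instance because they are singular measures, and [6] proves matching lower bounds for particular gradient methods. In [14], the authors prove lower bounds of order $1/N$ for saddle point problems with adversarially chosen matrices. More recently, [9] showed that the step of a distribution limits the stability exponent of sub-Riemannian transport maps. We are not aware of a published result that relates the step to iteration complexity.

**Contributions:** We consider driftless systems on the torus whose step $r$ is attained on an open set, and worst-case errors of continuum iterations.

- With fixed step sizes, the regularized $W_1$ algorithm of [7] has the exact rate $N^{-1/(2r-1)}$ on every such system (Theorem III.5). It is $O(1/N)$ only if $r=1$.
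- Suppose the vector fields do not depend on a coordinate $z$ of weight $r\ge2$. Then no method built from Poisson solves and uniformly Lipschitz, $z$-independent pointwise maps computes $W_1$ or $W_2$ faster than $N^{-1/(r-1)}$ (Theorem IV.6).
- If the fields are also linearly independent and one directly actuated coordinate is added, the best $W_1$ rate of such methods is exactly $N^{-1/r}$, over data with an optimal flux bounded in $L^2$ (Theorem IV.8). This includes $r=1$.

The upper bounds use the mollified comparison points of [10]. The bounds for general methods combine weighted estimates of Agmon type [1] with an indistinguishability argument of the kind used in distributed computing [12], [16].

Section II sets up the problem. Section III determines the rate of G-prox PDHG, and Section IV treats general methods. Section V gives examples, including a controllable system with no uniform rate.

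## II. PROBLEM FORMULATION

Let $g_1,\dots,g_n$ be smooth vector fields on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and consider

$$\dot x=\sum_{i=1}^n u_i\,g_i(x).\tag{II.1}$$

Let $G$ be the matrix with rows $g_i$. Write $X_i\phi=g_i\cdot\nabla\phi$, $X\phi=G\nabla\phi$ and $X^*m=-\nabla\cdot(G^Tm)$. The $L^2$ norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

For probability densities $\rho_0,\rho_1$, put $f=\rho_1-\rho_0$. The static problem of [7], with regularization parameter $\gamma\ge0$, is

$$V_\gamma=\min\{J_\gamma(m):X^*m=f\},\qquad J_\gamma(m)=\int\sum_i\big(|m_i|+\gamma m_i^2\big).\tag{II.2}$$

For $\gamma=0$ the flux $m$ may be a measure, and $W_1=V_0$. Fenchel–Rockafellar duality gives

$$V_\gamma=\sup_{\phi\in C^\infty}D(\phi),\qquad D(\phi)=\langle f,\phi\rangle-J_\gamma^*(X\phi).\tag{II.3}$$

Here $J_\gamma^*(v)=\frac1{4\gamma}\int\sum_i(|v_i|-1)_+^2$ for $\gamma>0$, and $J_0^*$ imposes the constraints $|v_i|\le1$. The dynamic problem is

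$$W_2^2=\inf\Big\{\int_0^1\!\!\int\frac{|m|^2}{2\rho}:\ \partial_t\rho=X^*m,\ \rho\ge0,\ \rho(0)=\rho_0,\ \rho(1)=\rho_1\Big\}.\tag{II.4}$$

Integration in time and the Cauchy–Schwarz inequality give

$$W_1\le\sqrt{2n}\,W_2.\tag{II.5}$$

Let $\mathcal P$ be the set of pairs of smooth probability densities with values in $[1/2,3/2]$. Let $\mathcal P_*\subset\mathcal P$ consist of the pairs for which $W_1$ has an optimal flux with $\|m\|\le1$. No uniform bound on derivatives is imposed, and our hard pairs depend on the iteration budget.

Let $\mathcal D^j(x)$ be the span at $x$ of the Lie brackets of the $g_i$ of length at most $j$, with $\mathcal D^0=\{0\}$. A point is *regular* if all $\dim\mathcal D^j$ are constant near it.

**Definition II.1.** *The system has **step** $r$ if $\mathcal D^r=\mathbb R^d$ everywhere and $\mathcal D^{r-1}\ne\mathbb R^d$ on a nonempty open set. A vector $v$ has **weight** $r$ if $v\notin\mathcal D^{r-1}(x)$ at some regular point $x$. A coordinate $z$ is **cyclic** if the $g_i$ do not depend on it. It has weight $r$ if its unit vector $e_z$ does.*

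Regular points are dense, so a system of step $r$ has a vector of weight $r$.

Let $\mathsf d(x,y)$ be the infimum of $\int\sum_i|u_i|\,dt$ over trajectories from $x$ to $y$, and let $B(x,\delta)$ denote its open balls. A function that is $K$-Lipschitz for $\mathsf d$ satisfies $|X_i\phi|\le K$ in the sense of distributions. The converse holds for smooth functions. We use four standard facts about systems of step $r$.

- **(G1)** $c|x-y|\le\mathsf d(x,y)\le C|x-y|^{1/r}$ [13].
- **(G2)** $|B(x,2\delta)|\le C|B(x,\delta)|$ for all $x$ and all small $\delta$ [13].
- **(G3)** $\|\phi-\int\phi\|_{H^{1/r}}\le C\|X\phi\|$ for smooth $\phi$. This is the subelliptic estimate of [15], with the lower-order term removed by Rellich's theorem.
- **(G4)** If $v$ has weight $r$, there are a nonempty open set $O$ and $c_0,t_0>0$ such that $\mathsf d(x,x+tv)\ge c_0|t|^{1/r}$ for $x\in O$ and $|t|\le t_0$.

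The last fact follows from the uniform ball–box theorem near a regular point [13], [11, Ch. 2]. Indeed, in exponential coordinates of an adapted frame centered at $x$, some coordinate of weight $r$ of the point $x+tv$ has size at least $c|t|$.

Positive constants $c,C$ may depend on the system and on $\gamma$. They never depend on the densities or the number of iterations.

**Remark II.2.** We work in the continuum, where the algorithms of [7] are formulated. Suppose that, for fixed smooth data and fixed $N$, the output and optimal value of a discretization converge to their continuum counterparts as the grid is refined. Then any error bound valid on all grids also holds in the continuum. Our lower bounds therefore limit the grid-independent rate of every such discretization. Our upper bounds are proved only in the continuum.

## III. THE RATE OF G-PROX PDHG

Let $\mathcal L(m,\phi)=J_\gamma(m)+\langle f-X^*m,\phi\rangle$. Starting from $m^0=0$ and $\phi^0=\bar\phi^0=0$, the algorithm of [7, Sec. IV-D] is

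$$\begin{cases}m^{j+1}=(1+2\gamma\tau)^{-1}\operatorname{shrink}(m^j+\tau X\bar\phi^j,\tau),\\ \phi^{j+1}=\phi^j+\sigma(-\Delta)^{-1}(f-X^*m^{j+1}),\\ \bar\phi^{j+1}=2\phi^{j+1}-\phi^j.\end{cases}\tag{III.1}$$

Here $\operatorname{shrink}(v,\tau)=\operatorname{sign}(v)(|v|-\tau)_+$ componentwise, so the first line is the proximal step for $J_\gamma$. Let $\hat m^N,\hat\phi^N$ be the averages of iterates $1,\dots,N$, and let $L$ be the maximum operator norm of $G(x)$. If $\tau\sigma L^2<1$, the estimate of Chambolle and Pock [4, Thm. 1] states that

$$\mathcal L(\hat m^N,\phi)-\mathcal L(m,\hat\phi^N)\le\frac{\|m\|^2}{2\tau N}+\frac{\|\nabla\phi\|^2}{2\sigma N}\tag{III.2}$$

for all $m\in L^2$ and $\phi\in H^1$; see also [10, Thm. 2.1]. Throughout this section the system has step $r$.

### A. Upper Bound

The dual problem controls only $X\phi$, while (III.2) involves the full gradient. We bridge the two with a version of Friedrichs' commutator lemma [8]. Let $\phi_\ell=\eta_\ell*\phi$, where $\eta_\ell$ is a standard mollifier of radius $\ell\le1$. Put $[\phi]_2=\|X\phi\|$, and let $[\phi]_\infty$ be the Lipschitz constant for $\mathsf d$.

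**Lemma III.1.** *Let $s=2$ and $\phi$ be smooth, or let $s=\infty$ and $\phi$ be Lipschitz for $\mathsf d$. Then each of*

$$\phi_\ell-\phi,\qquad \ell\,\nabla\phi_\ell,\qquad \ell^2\Delta\phi_\ell,\qquad X_i\phi_\ell-(X_i\phi)_\ell$$

*has $L^s$ norm at most $C\ell^{1/r}[\phi]_s$.*

*Proof.* Each expression has the form $\int K(x,y)(\phi(x-y)-\phi(x))\,dy$, with $|K|\le C\ell^{-d}$ and $K=0$ for $|y|>\ell$. This is clear for the first three. For the fourth, integration by parts gives the kernel

$$K(x,y)=(g_i(x)-g_i(x-y))\cdot\nabla\eta_\ell(y)+(\nabla\cdot g_i)(x-y)\,\eta_\ell(y),$$

whose integral in $y$ vanishes. Finally, $\|\phi(\cdot-y)-\phi\|_{L^s}\le C|y|^{1/r}[\phi]_s$ by (G1) or (G3). □

**Proposition III.2.** *Let $\tau\sigma L^2<1$. Suppose that $\gamma>0$ and the data lie in $\mathcal P$, or that $\gamma=0$ and they lie in $\mathcal P_*$. Then, for $0<\delta\le1$,*

$$|J_\gamma(\hat m^N)-V_\gamma|\le C\Big(\delta+\frac1{\tau N}+\frac{\delta^{2-2r}}{\sigma N}\Big).\tag{III.3}$$

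*Proof.* We first find a smooth $\varphi$ such that

$$D(\varphi)\ge V_\gamma-C\delta,\qquad\|\nabla\varphi\|\le C\delta^{1-r}.\tag{III.4}$$

By (G3), $\langle f,\phi\rangle\le C\|X\phi\|$. Also $J_\gamma^*(v)\ge c\|v\|^2-C$. Hence $V_\gamma\le C$, and a smooth $\phi$ with $D(\phi)\ge V_\gamma-\delta$ satisfies $\|X\phi\|\le C$. Fix such a $\phi$ and put $\ell=\delta^r$.

If $\gamma=0$, Lemma III.1 gives $|X_i\phi_\ell|\le1+C\delta$, and $\varphi=\phi_\ell/(1+C\delta)$ satisfies (III.4). If $\gamma>0$, Jensen's inequality gives $J^*_\gamma((X\phi)_\ell)\le J_\gamma^*(X\phi)$. Since $J_\gamma^*$ is Lipschitz on bounded subsets of $L^2$, Lemma III.1 shows that $\varphi=\phi_\ell$ satisfies (III.4).

In both cases there is an optimal flux with $\|m^*\|\le C$. For $\gamma>0$ this follows from $\gamma\|m^*\|^2\le V_\gamma$. Put

$$e=J_\gamma(\hat m^N)-V_\gamma,\qquad e'=\langle f-X^*\hat m^N,\varphi\rangle.$$

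Apply (III.2) to $(m^*,0)$ and to $(m^*,2\varphi)$. Both $e$ and $e+2e'$ are then at most $C/(\tau N)+C\delta^{2-2r}/(\sigma N)$. On the other hand,

$$e+e'=\mathcal L(\hat m^N,\varphi)-V_\gamma\ge D(\varphi)-V_\gamma\ge-C\delta.$$

The identity $e=2(e+e')-(e+2e')$ gives the lower bound on $e$. □

In particular, under the hypotheses of the proposition, the step sizes

$$\tau=N^{1/r-1}/L,\qquad\sigma=N^{1-1/r}/(2L)\tag{III.5}$$

give error $O(N^{-1/r})$, as one sees by taking $\delta=N^{-1/r}$.

### B. Lower Bound

We need a function that varies on the scale $\delta$ along the control directions, but on the scale $\delta^r$ in some Euclidean direction.

**Lemma III.3.** *For all small $\delta$ there is a smooth $\psi$ with $|X_i\psi|\le C/\delta$, $|\Delta\psi|\le C\delta^{-2r}$ and $\|\nabla\psi\|\ge c\delta^{-r}$.*

*Proof.* Take $v$ and $O$ as in (G4), and put $t=(2\delta/c_0)^r$. By (G1) and (G4), there is a constant $K$ such that

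$$2\delta\le\mathsf d(x,x+tv)\le K\delta\qquad(x\in O).$$

Fix a nonempty open set $O'\Subset O$ and a maximal $(K+2)\delta$-separated set $\Gamma\subset O'$. The balls $B(y,\delta/2)$, $y\in\Gamma$, are disjoint and lie in $O$. The balls $B(y,(K+2)\delta)$ cover $O'$. By (G2), the union $E$ of the smaller balls has measure at least $c$.

Let $b=(1-\mathsf d(\cdot,\Gamma)/\delta)_+$. For $x\in E$ we have $b(x)\ge1/2$. The point $x+tv$ is at distance at least $3\delta/2$ from every point of $\Gamma$, so $b(x+tv)=0$.

Set $\psi=b_\ell$ with $\ell=(\kappa\delta)^r$, where $\kappa$ is a small constant. Lemma III.1 gives the two upper bounds and $|\psi-b|\le1/8$. Consequently

$$t|v|\,\|\nabla\psi\|\ge\|\psi(\cdot+tv)-\psi\|\ge|E|^{1/2}/4.\qquad□$$

For data built from this function, the algorithm produces no flux for a long time.

**Proposition III.4.** *For all $\gamma\ge0$, $\tau,\sigma>0$ and $N\ge1$, there is a pair in $\mathcal P$ such that*

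$$V_\gamma\ge W_1\ge c(1+\sigma N)^{-1/(2r-1)},$$

*while $m^j=0$ and $\langle f,\phi^j\rangle\le W_1/2$ for all $j\le N$.*

*Proof.* Take $\psi$ from Lemma III.3. Put $\rho_0=1$ and $f=-\kappa\delta^{2r}\Delta\psi$, with a constant $\kappa$ small enough that $|f|\le1/2$. Testing (II.3) with $c\delta\psi$ gives

$$W_1\ge c\kappa\delta^{2r+1}\|\nabla\psi\|^2\ge c\delta.$$

Suppose $m^0=\dots=m^j=0$ with $j\le N$. Up to a constant, $\phi^j=j\sigma\kappa\delta^{2r}\psi$. Thus $|X_i\phi^j|$ and $|X_i\bar\phi^j|$ are at most $C\sigma N\delta^{2r-1}$. This is at most $1/2$ if $\delta$ is a small constant multiple of $(1+\sigma N)^{-1/(2r-1)}$. The shrink step then returns $m^{j+1}=0$. Moreover, $2\phi^j$ is admissible in the dual problem for $W_1$. The claim follows by induction. □

Taking $\delta=N^{-1/(2r-1)}$ in (III.3) shows that the two bounds match.

**Theorem III.5.** *Let the system have step $r$. Fix $\gamma>0$ and step sizes with $\tau\sigma L^2<1$. With constants that also depend on $\tau$ and $\sigma$,*

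$$cN^{-1/(2r-1)}\le\sup_{\mathcal P}|J_\gamma(\hat m^N)-V_\gamma|\le CN^{-1/(2r-1)}.$$

*The lower bound also holds for $\gamma=0$, for the last iterate, and for any weighted average of the iterates.*

## IV. LOWER BOUNDS FOR POISSON METHODS

We now allow other ways of using the Poisson solver. Throughout this section, $z$ is a cyclic coordinate.

### A. The Class of Methods

Let $Q=\mathbb T^d$ for a static method and $Q=(0,1)\times\mathbb T^d$ for a dynamic one. In this subsection and the next, $\nabla$ and $\operatorname{dist}$ denote the Euclidean gradient and distance on $Q$.

For $u\in L^2(Q)$ and $0\le\alpha\le\dim Q$, let $P_\alpha u$ be the mean-zero solution of

$$\langle\nabla P_\alpha u,\nabla\zeta\rangle=\langle u,\partial_\alpha\zeta\rangle\quad\text{for all mean-zero }\zeta\in H^1(Q),\tag{IV.1}$$

where $\partial_0\zeta:=\zeta$. These are Poisson solves, with Neumann conditions in time. Let $\mathcal Ru$ be the list consisting of $\int_Qu$ and all the functions $P_\alpha u$ and $\nabla P_\alpha u$. We apply $\mathcal R$ componentwise to vector-valued functions. It is bounded on $L^2$ and commutes with translations in $z$.

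**Definition IV.1.** *A **Poisson method** for $W_p$, $p\in\{1,2\}$, starts from $U^0=(\rho_0,\rho_1)$, viewed as a function on $Q$. It computes vector-valued functions*

$$U^j(\xi)=\Phi_j\big(\xi,U^{j-1}(\xi),(\mathcal RU^{j-1})(\xi)\big),\qquad j=1,\dots,N.$$

*The maps $\Phi_j$ are measurable, chosen independently of the data, and independent of the $z$-coordinate of $\xi$. For some $\Lambda_j\ge1$, the map $\Phi_j(\xi,\cdot)$ is $\Lambda_j$-Lipschitz in the Euclidean norms and $|\Phi_j(\xi,0)|\le\Lambda_j$. Writing $U^N=(Y,Y')$, the method returns $\widehat W=|\langle Y,Y'\rangle|^{1/p}$. Its **length** is*

$$\sum_{j=1}^N(1+\log\Lambda_j).$$

*An **endpoint method** is a dynamic method that starts instead from $U^0=(\mathbf 1_{t\le1/4}\rho_0,\mathbf 1_{t\ge3/4}\rho_1)$.*

The number of components of $U^j$ is unrestricted. A method may therefore keep its history, use momentum and varying step sizes, and perform many solves in each round. Uniformly bounded $\Lambda_j$ give length $O(N)$. Bounds polynomial in $N$ give length $O(N\log N)$.

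**Remark IV.2.** Both algorithms of [7] belong to this class. In the variables $\sigma f$, $m^j/\tau$, $G^Tm^j/\tau$, $\nabla\phi^{j-1}$ and $\sum_{i\le j}m^i/\tau$, an iteration of (III.1) is one round with $\Lambda_j\le C$ whenever $\tau\sigma L^2<1$. Only the first and last rounds involve the scaling factors. Thus (III.1) with the steps (III.5) and output $J_0(\hat m^N)$ has length $O(N)$.

The $W_2$ algorithm, initialized independently of the data and of $z$, is an endpoint method. Its primal step is a pointwise proximal map. Its boundary data enter through

$$\zeta\mapsto\int_Q\partial_t(\tilde\rho\zeta),\qquad\tilde\rho=(1-4t)_+\rho_0+(4t-3)_+\rho_1,$$

which is a sum of two right-hand sides of (IV.1).

Independence of $z$ is automatic if a method uses the spatial position only through the vector fields. Some restriction of this kind is needed. Otherwise a method could obtain arbitrarily many Fourier coefficients of the data in two rounds.

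### B. Locality of the Poisson Solve

The idea behind the lower bounds is that, on functions oscillating in $z$ with frequency $k$, a Poisson solve has effective range $1/k$. A method therefore needs many rounds to compare the phases of two separated oscillations. The transport cost, however, depends on this relative phase.

For an integer $k\ge1$, let $Su(\xi)=u(\xi+e_z/(2k))$. We call $u$ *odd* if $Su=-u$.

**Proposition IV.3.** *Let $A_0,A_1\subset Q$ be closed sets, invariant under translations in $z$, with $\operatorname{dist}(A_0,A_1)\ge4a$ and $0<a\le1$. Suppose $\|U^0\|\le3$, $S^2U^0=U^0$, and $SU^0=U^0$ outside $A_0\cup A_1$. Let $\tilde U^0$ equal $SU^0$ on $A_1$ and $U^0$ elsewhere. For every method of length at most $\mathcal N$, the outputs on these two inputs differ by at most*

$$\big(a^{-1}e^{C\mathcal N-ka}\big)^{1/p},$$

*where $C$ depends only on $d$.*

*Proof.* Put $\omega=\operatorname{dist}(\cdot,A_0\cup A_1)$ and $\|u\|_\omega=\|e^{k\omega}u\|$. Write $\Pi_j=\Lambda_1\cdots\Lambda_j$. All iterates are invariant under $S^2$.

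*Step 1. A weighted bound.* Let $u$ be odd and $v=P_\alpha u$. Then $v$ is odd, so its frequencies in $z$ are odd multiples of $k$. Since $\omega$ does not depend on $z$,

$$\|v\|_\omega\le(2\pi k)^{-1}\|\nabla v\|_\omega.$$

Test (IV.1) with the odd function $\zeta=e^{2k\omega}v$. Using $|\nabla\omega|\le1$, we obtain

$$(1-\pi^{-1})\|\nabla v\|_\omega^2\le(1+\pi^{-1})\|u\|_\omega\|\nabla v\|_\omega.$$

Odd functions have mean zero. Hence $\|\mathcal Ru\|_\omega\le C\|u\|_\omega$.

*Step 2. Propagation.* Let $U^j_o=(U^j-SU^j)/2$ be the odd part of $U^j$. Since $\Phi_j$ is independent of $z$, we have pointwise

$$|U_o^j|\le\Lambda_j\big(|U_o^{j-1}|+|\mathcal RU_o^{j-1}|\big).$$

The function $U_o^0$ vanishes wherever $\omega>0$. Step 1 therefore gives

$$\|U_o^j\|_\omega\le3C^j\Pi_j.\tag{IV.2}$$

*Step 3. A commutator bound.* Let $\chi_0=-1$ on $H=\{\operatorname{dist}(\cdot,A_1)\le2a\}$ and $\chi_0=1$ elsewhere. We claim that, for odd $u$,

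$$\|\mathcal R(\chi_0u)-\chi_0\mathcal Ru\|\le Ca^{-1}e^{-ka}\|u\|_\omega.\tag{IV.3}$$

Let $\chi$ be $a^{-1}\operatorname{dist}(\cdot,A_1)-2$, truncated to $[-1,1]$. Then $|\nabla\chi|\le1/a$. Both $\chi-\chi_0$ and $\nabla\chi$ vanish outside $\Sigma=\{a\le\operatorname{dist}(\cdot,A_1)\le3a\}$, and $\omega\ge a$ on $\Sigma$.

Put $v=P_\alpha u$, $\tilde v=P_\alpha(\chi_0u)$ and $\zeta=\tilde v-\chi v$. These functions are odd. Testing the equation for $\tilde v$ with $\zeta$, and the equation for $v$ with $\chi\zeta$, gives

$$\|\nabla\zeta\|^2=\int_Q\big[\chi_0u\,\partial_\alpha\zeta-u\,\partial_\alpha(\chi\zeta)+\zeta\,\nabla v\cdot\nabla\chi-v\,\nabla\chi\cdot\nabla\zeta\big].$$

The integrand vanishes outside $\Sigma$. Since $\|\zeta\|\le\|\nabla\zeta\|$, Step 1 yields

$$\|\zeta\|_{H^1}\le Ca^{-1}\|(u,v,\nabla v)\|_{L^2(\Sigma)}\le Ca^{-1}e^{-ka}\|u\|_\omega.$$

Now (IV.3) follows from the identities

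$$\tilde v-\chi_0v=\zeta+(\chi-\chi_0)v,\qquad\nabla\tilde v-\chi_0\nabla v=\nabla\zeta+(\chi-\chi_0)\nabla v+v\nabla\chi.$$

*Step 4. Comparison of the two runs.* Let $Tu$ equal $Su$ on $H$ and $u$ elsewhere. The operator $T$ is composition with a measure-preserving map that changes only $z$. It preserves inner products and commutes with the pointwise maps $\Phi_j$. Moreover, $TU^0=\tilde U^0$ and $TU^j=(U^j-U_o^j)+\chi_0U_o^j$. Hence

$$\mathcal RTU^j-T\mathcal RU^j=\mathcal R(\chi_0U_o^j)-\chi_0\mathcal RU_o^j.$$

The differences $E_j=\|\tilde U^j-TU^j\|$ thus satisfy $E_0=0$ and

$$E_j\le C\Lambda_j\big(E_{j-1}+a^{-1}e^{-ka}\|U_o^{j-1}\|_\omega\big).$$

By (IV.2) and induction, $E_N\le a^{-1}e^{C\mathcal N-ka}$. Definition IV.1 also gives $\|U^N\|,\|\tilde U^N\|\le e^{C\mathcal N}$. The two final inner products therefore differ by at most $a^{-1}e^{C\mathcal N-ka}$, after enlarging $C$. Taking $p$-th roots finishes the proof. □

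### C. Oscillating Patterns

We call a smooth function $\psi$ on $\mathbb T^d$ a *$(k,\delta)$-pattern* if

$$S\psi=-\psi,\qquad|\psi|\le1,\qquad|X_i\psi|\le3/\delta,\qquad\|\psi\|^2\ge c_1.\tag{IV.4}$$

Here $c_1>0$ is fixed independently of $k$ and $\delta$. The next lemma supplies patterns and identifies an associated optimal flux.

**Lemma IV.4.** *Let the system have step $r$ and let $z$ have weight $r$. Let $O$ be a nonempty $z$-invariant open set on which (G4) holds for $e_z$. For all large $k$ there is a $(k,\delta)$-pattern with $\delta=ck^{-1/r}$, supported within $\mathsf d$-distance $\delta$ of $O$. If the $g_i$ are everywhere linearly independent, this pattern satisfies*

$$\sup\{\langle X_1^*\psi,\phi\rangle:\phi\in C^\infty,\ |X_i\phi|\le1\text{ for all }i\}=\int|\psi|.\tag{IV.5}$$

*Proof.* Translations in $z$ preserve $\mathsf d$, so such sets $O$ exist. By (G1), we may decrease $c_0$ so that (G4) holds for $|t|\le1/2$. Put $\delta=\frac{c_0}4(2k)^{-1/r}$. Under translation by $e_z/(2k)$, every point of $O$ has an orbit of $2k$ points, and this orbit is $4\delta$-separated.

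Choose a maximal $4\delta$-separated union of orbits $\Gamma\subset O$. The balls $B(y,4\delta)$, $y\in\Gamma$, cover $O$, since otherwise another orbit could be added. Choose signs $\varepsilon_y$ that alternate along each orbit, and put

$$b=\sum_{y\in\Gamma}\varepsilon_y\big(1-2\mathsf d(\cdot,y)/\delta\big)_+.$$

This function is odd and $(2/\delta)$-Lipschitz. Let $\psi=b_\ell$ with $\ell$ sufficiently small. Lemma III.1 gives the first three properties in (IV.4). Also $|\psi|\ge1/4$ on each $B(y,\delta/4)$, so (G2) gives the fourth. The support of $\psi$ lies in $\bigcup_yB(y,\delta)$, and $\varepsilon_y\psi\ge0$ on $B(y,\delta)$.

Now suppose the $g_i$ are independent. By the flow-box theorem and compactness, there is $\delta_0>0$ such that each ball $B(y,\delta_0)$ carries a smooth function $\varphi_y$ with

$$\varphi_y(y)=0,\qquad X_1\varphi_y=1,\qquad|X_i\varphi_y|\le1.$$

If $6\delta<\delta_0$, almost shortest paths between points of $B(y,2\delta)$ stay in $B(y,\delta_0)$. So $\varphi_y$ is $1$-Lipschitz on $B(y,2\delta)$. With $\varrho_y=2\delta-\mathsf d(\cdot,y)$, define

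$$\phi=\varepsilon_y\max\{-\varrho_y,\min\{\varphi_y,\varrho_y\}\}\quad\text{on }B(y,2\delta),$$

and $\phi=0$ outside these disjoint balls. This function is $1$-Lipschitz on each ball. It is globally $1$-Lipschitz because $|\phi|\le\varrho_y$ on each ball and the centers are $4\delta$-separated.

On $B(y,\delta)$ we have $\phi=\varepsilon_y\varphi_y$. Hence $\langle X_1^*\psi,\phi\rangle=\int|\psi|$. By Lemma III.1, the functions $\phi_\ell/(1+C\ell^{1/r})$ are admissible in (IV.5) and converge uniformly to $\phi$ as $\ell\to0$. The reverse inequality in (IV.5) follows by integration by parts. □

### D. Lower Bounds for $W_1$ and $W_2$

We first turn a pattern into two transport problems with different costs. This step needs no bracket condition.

**Proposition IV.5.** *Let $w\ne z$ be a coordinate, and let $K$ be a compact $z$-invariant set on which $X_1w\ne0$. Suppose there is a $(k,\delta)$-pattern supported in $K$, with $\delta\le1$. Then every Poisson method for $W_p$ of length at most $\mathcal N$ satisfies*

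$$\sup_{\mathcal P}|\widehat W-W_p|\ge c\delta-\big(\delta^{-1}e^{C\mathcal N-ck\delta}\big)^{1/p}.\tag{IV.6}$$

*The constants depend only on the system, $K$ and $c_1$.*

*Proof.* Choose a smooth $z$-independent function $\vartheta$ such that $Z=\vartheta g_1$ has $w$-component $1$ near $K$. Its flow $\Theta_s$ commutes with translations in $z$. For a small constant $\kappa$, choose $\lambda\in[\kappa\delta/2,\kappa\delta]$ with $1/\lambda$ an integer.

Fix a nonzero smooth $1$-periodic function $\beta$, supported in $[0,1/4]+\mathbb Z$, with $0\le\beta\le1/4$. By averaging over $s_0\in[0,1]$, we can choose $s_0$ so that

$$q=\beta(w/\lambda-s_0)\,\psi\quad\text{satisfies}\quad\langle q,\psi\rangle\ge c_2:=c_1\int_0^1\beta.$$

Let $q_s$ be the density of the pushforward of $q\,dx$ by $\Theta_s$. It is odd. If $\kappa$ is small, then $|q_s|\le1/2$ for $0\le s\le\lambda/2$. Define two pairs in $\mathcal P$ by

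$$\rho_0=1+q,\qquad\rho_1^\pm=1\pm q_{\lambda/2},$$

and denote their costs by $W_p^\pm$.

The curve $\rho(t)=1+q_{\lambda t/2}$, with flux $m=(\frac\lambda2\vartheta q_{\lambda t/2},0,\dots,0)$, is admissible in (II.4). Thus $W_p^+\le C\kappa\delta$ for both values of $p$. Testing (II.3) with $-\delta\psi/3$ gives

$$W_1^-\ge\frac\delta3\langle q,\psi+\psi\circ\Theta_{\lambda/2}\rangle\ge\frac\delta3(2c_2-C\kappa).$$

These constants $C$ do not depend on $\kappa$. Fixing $\kappa$ small and using (II.5), we obtain $W_p^--W_p^+\ge c\delta$.

The functions $q$ and $q_{\lambda/2}$ are supported where $w/\lambda-s_0$ lies in $[0,1/4]+\mathbb Z$ and in $[1/2,3/4]+\mathbb Z$, respectively. Proposition IV.3 applies to these two sets with $a=\lambda/16$. The two errors add up to at least the difference of the costs minus the difference of the outputs. This gives (IV.6). □

**Theorem IV.6.** *Let the system have step $r\ge2$ and a cyclic coordinate $z$ of weight $r$. For $p=1,2$, every Poisson method of length at most $\mathcal N$ satisfies*

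$$\sup_{\mathcal P}|\widehat W-W_p|\ge c\,\mathcal N^{-1/(r-1)}.$$

*Proof.* Since $r\ge2$, we have $d\ge2$. By the bracket condition, the $g_i$ cannot all be parallel to $e_z$ on the set $O$ of Lemma IV.4. After relabeling the fields and shrinking $O$, we have $X_1w\ne0$ on a compact $z$-invariant neighborhood of $\overline O$, for some coordinate $w\ne z$.

Apply Lemma IV.4 and Proposition IV.5 with $k=\lceil(M\mathcal N)^{r/(r-1)}\rceil$, where $M$ is a large constant. Then $\delta\asymp(M\mathcal N)^{-1/(r-1)}$ and $k\delta\asymp M\mathcal N$. For large $M$, the subtracted term in (IV.6) is exponentially small in $M\mathcal N$. It is therefore at most half the first term. □

For endpoint methods, time itself separates the two oscillations.

**Theorem IV.7.** *Let the system have step $r\ge1$ and a cyclic coordinate $z$ of weight $r$. Every endpoint method of length at most $\mathcal N$ satisfies*

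$$\sup_{\mathcal P}|\widehat W-W_2|\ge c\,\mathcal N^{-1/r}.$$

*Proof.* Take $\psi$ from Lemma IV.4, and put $\rho_0=1+\psi/2$ and $\rho_1^\pm=1\pm\psi/2$. Then $W_2^+=0$, while $\sqrt{2n}\,W_2^-\ge W_1^-\ge c_1\delta/3$. Apply Proposition IV.3 with $A_0=\{t\le1/4\}$, $A_1=\{t\ge3/4\}$ and $a=1/8$. For $k=\lceil M\mathcal N\rceil$ with $M$ large, the outputs differ by at most $W_2^-/2$. Since $\delta=ck^{-1/r}$, the result follows. □

### E. The Optimal Rate

In the static problem, a directly actuated coordinate can play the role of time. The *extension* of (II.1) is the system on $\mathbb T^{d+1}$ obtained by adding the equation $\dot w=u_{n+1}$. It has the same step.

**Theorem IV.8.** *Suppose (II.1) has step $r\ge1$, everywhere linearly independent vector fields, and a cyclic coordinate $z$ of weight $r$. For its extension and all $\mathcal N\ge1$,*

$$c\,\mathcal N^{-1/r}\le\inf\,\sup_{\mathcal P_*}|\widehat W-W_1|\le C\mathcal N^{-1/r},$$

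*where the infimum is over Poisson methods of length at most $\mathcal N$. G-prox PDHG with $\gamma=0$ and the step sizes (III.5) attains this order.*

*Proof.* The upper bound follows from Proposition III.2 and Remark IV.2. For bounded $\mathcal N$, it suffices to return zero.

For the lower bound, take $\psi(x)$ from Lemma IV.4. Put $q=\kappa\delta X_1^*\psi$, with a constant $\kappa$ small enough that $|q|\le1$ and $\kappa\delta\le1$. The function $q$ is odd. Fix a nonzero smooth $b(w)$ supported in $[0,1/8]$ with $0\le b\le1/4$, and put $\bar b=\int b$. Define two pairs in $\mathcal P$ by

$$\rho_0=1-\bar b+b(w)(1+q),\qquad\rho_1^\pm=1-\bar b+b(w-\tfrac14)(1\pm q).$$

We compute both costs exactly. For $\rho_1^+$, the flux with the single nonzero component

$$m_{n+1}=(1+q(x))\int_{w-1/4}^wb$$

is feasible and costs $\bar b/4$. For $\rho_1^-$, we obtain a feasible flux by adding the component

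$$m_1=-2\kappa\delta\,b(w-\tfrac14)\,\psi(x).$$

This adds $2\kappa\delta\bar b\int|\psi|$ to the cost.

Choose a smooth periodic $\phi_0(w)$ with $|\phi_0'|\le1$ and $\phi_0(w)=w$ on $[0,3/8]$. If $\phi(x)$ is admissible in (IV.5), then $\phi_0(w)-\phi(x)$ is dual admissible for the extension. Its dual value is $\bar b/4$ for the first pair and $\bar b/4+2\bar b\langle q,\phi\rangle$ for the second. By (IV.5), both fluxes are optimal, and

$$W_1^+=\frac{\bar b}4,\qquad W_1^-=\frac{\bar b}4+2\kappa\delta\bar b\int|\psi|\ \ge\ W_1^++ck^{-1/r}.$$

Both fluxes are bounded pointwise by $1$, so both pairs lie in $\mathcal P_*$.

Apply Proposition IV.3 with $A_0=\{w\in[0,1/8]\}$, $A_1=\{w\in[1/4,3/8]\}$ and $a=1/32$. The outputs differ by at most $32e^{C\mathcal N-k/32}$. For $k=\lceil M\mathcal N\rceil$ with $M$ large, this is at most $(W_1^--W_1^+)/2$. One of the two errors is therefore at least $c\,\mathcal N^{-1/r}$. □

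## V. EXAMPLES

### A. Unicycle Model

On $\mathbb T^3$, consider

$$\dot\theta=u_1,\qquad\dot y_1=u_2\cos2\pi\theta,\qquad\dot y_2=u_2\sin2\pi\theta.$$

This is the periodic version of the unicycle in [7]. It has step $2$, and $y_2$ is cyclic of weight $2$.

With fixed step sizes, the regularized $W_1$ algorithm has exact worst-case rate $N^{-1/3}$. The steps (III.5) improve this to $O(N^{-1/2})$. No endpoint method computes the distance $W_2$ faster than $\mathcal N^{-1/2}$. If the vehicle also has a directly controlled altitude, then $\mathcal N^{-1/2}$ is the optimal $W_1$ rate of Poisson methods on $\mathcal P_*$.

### B. Systems of Arbitrary Step

On $\mathbb T\times\mathbb T^r$, consider $\dot\theta=u_1$ and $\dot y=u_2h(\theta)$. The components of $h$ are $\cos2\pi j\theta$ and $\sin2\pi j\theta$ for $1\le j\le\lfloor r/2\rfloor$, together with the constant $1$ if $r$ is odd. They form a fundamental system of a linear differential equation of order $r$, so their Wronskian never vanishes.

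The space $\mathcal D^j$ is spanned by $\partial_\theta$ and $h,h',\dots,h^{(j-1)}$. Hence the system has step $r$, and some $y_i$ is cyclic of weight $r$. The hypotheses of Theorem IV.8 are thus met for every $r$.

The theorem also applies to $\dot z=u_1$ on $\mathbb T$. Its extension gives the Manhattan earth mover's distance on $\mathbb T^2$. For that problem, the familiar order $1/N$ is optimal among Poisson methods on $\mathcal P_*$.

### C. A Grushin-Type Model with No Rate

On $\mathbb T^2$, consider

$$\dot w=u_1,\qquad\dot z=u_2h(w),$$

where $h$ is smooth, not identically zero, and vanishes on an open interval $I$. Any two points can be joined in unit time with uniformly bounded controls: move to a line where $h\ne0$, adjust $z$, and then adjust $w$. The reachability hypothesis of [7, Thm. III.6] therefore holds for all data, with a suitable compact convex control set.

**Corollary V.1.** *For this system and $p=1,2$, there is $c>0$ such that every Poisson method, of any length, satisfies $\sup_{\mathcal P}|\widehat W-W_p|\ge c$.*

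*Proof.* Fix a nonzero smooth $b$ supported in $I$ with $|b|\le1$. The function $\psi=b(w)\cos2\pi kz$ satisfies $X_2\psi=0$ and $|X_1\psi|\le\max|b'|$. It is a $(k,\delta)$-pattern with $\delta$ and $c_1$ independent of $k$. Let $k\to\infty$ in (IV.6). □

By Remark II.2, controllability alone cannot give convergent discretizations of these methods a rate that is uniform over grids and over $\mathcal P$.

## VI. CONCLUSION

For driftless systems on the torus with step $r$ on an open set, the regularized $W_1$ algorithm of [7] with fixed step sizes has exact worst-case rate $N^{-1/(2r-1)}$. Retuning gives $N^{-1/r}$. For the unregularized problem, on the systems and data of Theorem IV.8, no Poisson method improves on this order. The lower bounds do not cover other preconditioners, such as the sub-Laplacian.

Two questions remain open. One is the optimal static exponent for systems without a directly actuated extra coordinate, where our bounds leave a gap between $1/r$ and $1/(r-1)$. The other is to find matching upper bounds for $W_2$.
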